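\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Jt}{\widetilde{J}}

\begin{document}

\title{Robust optimal stopping with regime switching: an elementary proof of
the viscosity characterization under growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the viscosity characterization, due to
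Lv, Wu, Xiong, and Zhang, for one-dimensional robust optimal stopping with
regime switching. As in their work, the data and the value function are assumed
Lipschitz. First, for any \emph{superlinear} penalty, the value function over
stopping times that keep time and state bounded is shown to be a viscosity
solution of the Hamilton-Jacobi-Bellman equation. Then, for the entropy penalty
and under a \emph{Lyapunov condition} that covers bounded coefficients, it is
shown to be the only solution of linear growth, and to equal the value over all
stopping times. Neither a measurable selection theorem nor the Crandall-Ishii
lemma is used. Moreover, for the entropy penalty, \emph{smooth fit} follows in a
few lines on intervals where the diffusion is non-degenerate and the obstacle is
differentiable. Finally, examples show that the original statements are false if
the two growth conditions are simply omitted.
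\end{abstract}

\section{Introduction}

In robust optimal stopping, an agent chooses when to stop a process, while an
adversary distorts its law and pays a penalty for doing so. Such problems have
been treated by martingale methods (Bayraktar, Karatzas, and Yao \cite{BKY}) and,
as controller-and-stopper games, by weak dynamic programming (Bayraktar and Huang
\cite{BH}). For viscosity solutions of stopping problems, see Pham
\cite[Chapter 5]{Pham} and Bayraktar and S\^{\i}rbu \cite{BS}; for models with
regime switching, see Zhang and Zhang \cite{ZZ} and Lv \cite{Lv}.

Lv, Wu, Xiong, and Zhang \cite{LWXZ} combine model uncertainty with regime
switching. Their main result states that a Lipschitz value function solves the
Hamilton-Jacobi-Bellman (HJB) equation in the viscosity sense and, for the
entropy penalty, is its only solution of linear growth
\cite[Theorems 3.5 and 3.6]{LWXZ}. The argument rests on a dynamic programming
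principle (DPP) stated without proof, an auxiliary barrier, and the
Crandall-Ishii lemma \cite[Theorem 3.2]{CIL}. Smooth fit is obtained afterwards
from a system of $2m$ differential equations, $m$ being the number of regimes.

This paper proves these results by elementary means, after three adjustments to
the statements. First, the viscosity property fails for some continuous
penalties (Example \ref{ex3}). We assume that the penalty is superlinear, which
makes the Hamiltonian finite. Second, uniqueness fails for some Lipschitz
coefficients (Examples \ref{ex1} and \ref{ex2}). We assume a Lyapunov condition.
It holds for bounded coefficients, which seem to be the case intended in
\cite{LWXZ}, where the uniqueness proof uses $\sup(|b|+\sigma^2/2)$. Third, the
Lipschitz conditions do not ensure that the reward of an unbounded stopping time
has an expectation, so we work with stopping times that keep time and state
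bounded. Under the Lyapunov condition this does not change the value (Section
\ref{sec:all}), so the characterization applies to the value function of
\cite{LWXZ} itself. Without that condition the two values may differ, and our
theorems concern only the restricted one.

The simplification has three aspects.
(i) The two halves of the DPP are obtained by pasting \emph{finitely many}
strategies. One perturbed test function then contradicts either half by an
explicit margin, with no barrier and no small-time limit.
(ii) For the entropy penalty and where $\sigma\neq0$, a change of variables turns
any viscosity solution into a \emph{concave} function that is affine on each
continuation interval. This gives interior regularity and smooth fit together,
one regime at a time.
(iii) Uniqueness is then decided at a single maximum point. If $\sigma\neq0$
there, one solution is smooth and provides a test function for the other. If
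$\sigma=0$ there, parabolas suffice.

Several of the devices are known. The covering argument in Theorem \ref{thm:dpp}
and the use of a strict extremum in Theorem \ref{thm:visc} follow Bouchard and
Touzi \cite{BT}. The reduction to countably many controls is in the spirit of
Krylov \cite[Chapter 3]{Krylov}. Lemma \ref{lem:concave} combines the Cole-Hopf
transformation with Dynkin's idea of concavity in the natural scale; see Dayanik
and Karatzas \cite{DK}, who also derive smooth fit from concavity, and
Christensen \cite{Chr} for a related method under drift ambiguity. Mixing a
subsolution with a smooth one is a standard way to handle a convex Hamiltonian;
see Da Lio and Ley \cite{DL} and Koike and Ley \cite{KL}. The verification
theorem and the two-time-scale limit of \cite{LWXZ} are not revisited.

\section{Problem formulation}

Let $(B,\alpha)$ be the coordinate process on the canonical path space, with the
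usual augmented filtration $\{\mathcal F_t\}$. Under $\PP=\PP_i$, $B$ is a
standard Brownian motion and $\alpha$ is an independent Markov chain on
$\M=\{1,\dots,m\}$ with generator $Q=(\lambda_{ij})$ and $\alpha_0=i$. The state
$X=X^x$ solves
\[
dX_t=b(X_t,\alpha_t)dt+\sigma(X_t,\alpha_t)dB_t,\qquad X_0=x\in\R,
\]
and we write $Y_t=(X_t,\alpha_t)$. We are also given a discount rate $r>0$,
rewards $f,g:\R\times\M\to\R$, and a continuous penalty $\Theta:\R\to\R$.
Assumptions labeled (A) come from \cite{LWXZ}, and those labeled (B) are added
here. The constant $C$ may change from line to line.

\medskip
(A1) $b$ and $\sigma$ are Lipschitz in $x$, with constant $L_1$.

(A2) $f$ and $g$ are Lipschitz in $x$.

(B1) $\Theta(q)/|q|\to\infty$ as $|q|\to\infty$.
\medskip

The \emph{entropy penalty} $\Theta(q)=q^2/(2\theta)$, $\theta>0$, satisfies (B1).
Let $\U$ be the set of progressively measurable $q$ for which
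$Z^q_t=\exp(\int_0^tq_sdB_s-\frac12\int_0^tq_s^2ds)$ is a well-defined
martingale. Let $\PP^q$ and $\E^q$ refer to the measure with density $Z^q_t$ on
$\mathcal F_t$. By Girsanov's theorem, under $\PP^q$ the drift of $X$ becomes
$b+\sigma q$ and the generator of $\alpha$ is unchanged.

Let $\St(x)$ be the set of stopping times $\tau$ such that $\tau$ and
$\sup_{t\le\tau}|X^x_t|$ are bounded. (The dependence of $\U$ and $\St(x)$ on $i$
is suppressed.) A typical element is
$\rho^x_n=n\wedge\inf\{t:|X^x_t|\ge n\}$. For $\tau\in\St(x)$ and $q\in\U$, put
\[
R_\tau=\int_0^\tau e^{-rt}\big(f(Y_t)+\Theta(q_t)\big)dt,\qquad
J(x,i;\tau,q)=\E^q\big[R_\tau+e^{-r\tau}g(Y_\tau)\big].
\]
Since $\Theta$ is bounded below, $J$ is well defined in $(-\infty,\infty]$. It
does not change if $q$ is set to zero after $\tau$. The value function is
\begin{equation}\label{value}
V(x,i)=\sup_{\tau\in\St(x)}\Jt(x,i;\tau),\qquad
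\Jt(x,i;\tau)=\inf_{q\in\U}J(x,i;\tau,q).
\end{equation}
With $\mathcal L^q\varphi=(b+\sigma q)\varphi'+\frac12\sigma^2\varphi''$, the
remaining assumptions are:

\medskip
(A3) $V$ is finite and Lipschitz in $x$.

(B2) There are $c\in(0,1]$, $C>0$, and $\psi\in C^2(\R)$, with $\psi\ge1$ and
$\psi(x)/|x|\to\infty$ as $|x|\to\infty$, such that
$\mathcal L^q\psi\le(r-c)\psi+\Theta(q)+C$ for all $x,i,q$.

\begin{remark}\label{rem}
For the entropy penalty, (B2) holds if $b$ and $\sigma$ are bounded. More
generally, it holds if
\[
xb(x,i)\le\beta x^2+C,\qquad \sigma^2(x,i)\le C(1+|x|^\gamma),\qquad
0\le\beta<r,\quad 0\le\gamma<1.
\]
Indeed, take $\psi=(1+x^2)^{p/2}$ with $1<p<2-\gamma$ and $p\beta<r$. Then
$b\psi'\le p\beta\psi+C$,
$\sigma q\psi'\le\Theta(q)+\frac\theta2\sigma^2(\psi')^2$, and
$\sigma^2(|\psi''|+(\psi')^2)=o(\psi)$. Section \ref{sec:ex} shows that neither
$\beta=r$ nor $\gamma=1$ can be allowed.
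\end{remark}

\section{Viscosity solution}

We begin with the DPP. The next lemma lets both players work with finitely many
strategies.

\begin{lemma}\label{lem:approx}
Suppose that (A1), (A2), and (B1) hold, and fix $i\in\M$.

{\rm(a)} There are $q^{i,1}=0,q^{i,2},\ldots\in\U$ such that
$\Jt(x,i;\tau)=\inf_kJ(x,i;\tau,q^{i,k})$ for all $x$ and $\tau\in\St(x)$.

{\rm(b)} If $\tau\in\St(x)$ and $n$ is large, then
$\liminf_{y\to x}\Jt(y,i;\tau\wedge\rho^y_n)\ge\Jt(x,i;\tau)$.
\end{lemma}

\begin{proof}
(a) Let $\U_n$ consist of the controls for which the pair
$(Z^q_n,(Z^q_t\Theta(q_t))_{t\le n})$ lies in the separable space
$L^1(\PP)\times L^1(dt\otimes\PP)$. Choose countably many controls whose pairs
are dense among all such pairs, and collect them over $n$, together with $0$.
If $\tau\in\St(x)$ and $\tau\le n$, then
\[
J(x,i;\tau,q)=\E\Big[Z^q_n\xi+\int_0^\tau e^{-rt}Z^q_t\Theta(q_t)dt\Big],
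\]
where $\xi$ is bounded and does not depend on $q$. So $J$ is continuous in the
pair. Any $q$ with $J<\infty$ belongs to $\U_n$ once it is set to zero after
$\tau$, and (a) follows.

(b) Take $n$ with $\tau+\sup_{t\le\tau}|X^x_t|\le n-1$. Let
$\delta=|y-x|\in(0,1)$ and $\tau'=\tau\wedge\rho^y_n$. Constants below do not
depend on $y$ or $q$. It suffices to consider controls $q$ that vanish after
$\tau'$ and satisfy $J(y,i;\tau',q)\le J(y,i;\tau',0)\le C$. Since
$\Theta(q)\ge|q|-C$, they satisfy $\E^q\int_0^{\tau'}|q_t|dt\le C$.

Put $\Delta=X^y-X^x$ and $\kappa=\inf\{t:|\Delta_t|\ge\sqrt\delta\}$. By (A1) and
It\^o's formula for $\log(1+\Delta^2/\delta^2)$ up to $\kappa\wedge\tau'$,
\[
\PP^q(\kappa\le\tau')\log(1+1/\delta)\le\log2+
\E^q\int_0^{\tau'}\big(2L_1(1+|q_t|)+L_1^2\big)dt\le C.
\]
The payoffs in $J(y,i;\tau',q)$ and $J(x,i;\tau,q)$ contain the same penalty up
to $\tau'$, so they differ by at most $C$. On $\{\kappa>\tau'\}$ we have
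$|X^y|<n$ on $[0,\tau']$, hence $\tau'=\tau$, and they differ by at most
$C\sqrt\delta$. Therefore
$J(y,i;\tau',q)\ge\Jt(x,i;\tau)-C\sqrt\delta-C/\log(1+1/\delta)$.
\end{proof}

Let $\nu,\tau\in\St(x)$ and $q\in\U$. By the strong Markov property, given
$\mathcal F_\nu$, the later path $(B_{\nu+\cdot}-B_\nu,\alpha_{\nu+\cdot})$ has
law $\PP_{\alpha_\nu}$. Freeze the path $\omega$ up to $\nu$. For almost every
$\omega\in\{\tau\ge\nu\}$, the process $X_{\nu+\cdot}$ is the state started from
$Y_\nu$, and $\tau-\nu$ is a stopping time $\tau^\omega\in\St(X_\nu)$ of the
later path. Likewise, $q_{\nu+\cdot}$ is a control $q^\omega$, which is
admissible because its density $Z^q_{\nu+\cdot}/Z^q_\nu$ has conditional mean
one. (See \cite[Sections 3 and 4]{CTT} for the handling of null sets in such
conditioning.) Fubini's theorem gives
\begin{equation}\label{tower}
J(x,i;\tau,q)=\E^q\big[R_{\tau\wedge\nu}+e^{-r\tau}g(Y_\tau)1_{\{\tau<\nu\}}
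+e^{-r\nu}J(Y_\nu;\tau^\omega,q^\omega)1_{\{\tau\ge\nu\}}\big].
\end{equation}

\begin{theorem}\label{thm:dpp}
Suppose that (A1)-(A3) and (B1) hold, and let $\nu\in\St(x)$. Then
\begin{equation}\label{dpp1}
V(x,i)\ge\inf_{q\in\U}\E^q\big[R_\nu+e^{-r\nu}V(Y_\nu)\big],
\end{equation}
and, for every $\tau\in\St(x)$ and every constant control $q$,
\begin{equation}\label{dpp2}
\Jt(x,i;\tau)\le\E^q\big[R_{\tau\wedge\nu}+e^{-r\tau}g(Y_\tau)1_{\{\tau<\nu\}}
+e^{-r\nu}V(Y_\nu)1_{\{\tau\ge\nu\}}\big].
\end{equation}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. The variable $Y_\nu$ takes values in a compact set. By Lemma
\ref{lem:approx}(b) and the continuity of $V$, this set splits into finitely many
Borel sets $\Gamma_l$, each with a stopping time $\tau_l$ and an integer $n_l$,
such that
\[
\Jt(y,j;\tau_l\wedge\rho^y_{n_l})>V(y,j)-\varepsilon,\qquad (y,j)\in\Gamma_l.
\]
Wait until $\nu$ and, if $Y_\nu\in\Gamma_l$, apply
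$\tau_l\wedge\rho^{X_\nu}_{n_l}$ to the later path. This defines
$\tau\in\St(x)$. By \eqref{tower},
$J(x,i;\tau,q)\ge\E^q[R_\nu+e^{-r\nu}V(Y_\nu)]-\varepsilon$ for all $q\in\U$,
which proves \eqref{dpp1}.

For \eqref{dpp2}, use $q$ until $\nu$. On $\{\tau\ge\nu\}$, switch to the first of
$q^{\alpha_\nu,1},\dots,q^{\alpha_\nu,N}$ that minimizes
$J(Y_\nu;\tau^\omega,\cdot)$, and otherwise switch to $0$. This choice is
$\mathcal F_\nu$-measurable. The new control is admissible, since its density
after $\nu$ has conditional mean one. By \eqref{tower}, inequality \eqref{dpp2}
holds with $\min_{k\le N}J(Y_\nu;\tau^\omega,q^{\alpha_\nu,k})$ in place of
$V(Y_\nu)$. These minima are uniformly bounded, because $q^{j,1}=0$. By Lemma
\ref{lem:approx}(a), they decrease to $\Jt(Y_\nu;\tau^\omega)\le V(Y_\nu)$ as
$N\to\infty$.
\end{proof}

For $v:\R\times\M\to\R$ and a $C^2$ function $\varphi$ of $x$, define
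\[
H^q(v,\varphi)=rv-\mathcal L^q\varphi-Qv-f-\Theta(q),\qquad
H(v,\varphi)=\sup_{q\in\R}H^q(v,\varphi),
\]
where $Qv(x,i)=\sum_{j\ne i}\lambda_{ij}[v(x,j)-v(x,i)]$. When
$\varphi=v(\cdot,i)$, we write $H^qv(x,i)$ and $Hv(x,i)$. The HJB equation is
\begin{equation}\label{HJB}
\min\{Hv,\ v-g\}=0\quad\text{on }\R\times\M.
\end{equation}
The operator $H$ is convex in $(v,\varphi)$. By (B1), the convex function
$p\mapsto\sup_q\{-pq-\Theta(q)\}$ is finite, so $H(v,\varphi)$ is continuous in
$x$ when $v$ is. If $\Phi:\R\times\M\to\R$ is $C^2$ in $x$, $\tau\in\St(x)$, and
$q\in\U$, then It\^o's formula gives the following identity in
$(-\infty,\infty]$, since its martingale terms have bounded integrands:
\begin{equation}\label{ito}
\E^q\big[R_\tau+e^{-r\tau}\Phi(Y_\tau)\big]
=\Phi(x,i)-\E^q\int_0^\tau e^{-rt}H^{q_t}\Phi(Y_t)dt.
\end{equation}

\begin{definition}
A $C^2$ function $\varphi$ \emph{touches} $v(\cdot,i)$ from above (resp., below)
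at $\bar x$ if $v(\cdot,i)-\varphi$ has a local maximum (resp., minimum) equal to
$0$ there. A continuous $v$ is a \emph{viscosity subsolution} (resp.,
\emph{supersolution}) of \eqref{HJB} if
$\min\{H(v,\varphi),v-g\}(\bar x,i)\le0$ (resp., $\ge0$) in every such
situation. A \emph{viscosity solution} has both properties.
\end{definition}

Using global extrema gives the same notion, since $\varphi$ can be modified away
from $\bar x$. A supersolution satisfies $v\ge g$ everywhere, because a
continuous function can be touched from below on a dense set.

\begin{theorem}\label{thm:visc}
Suppose that (A1)-(A3) and (B1) hold. Then the function $V$ in \eqref{value} is a
viscosity solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
Let $\varphi$ touch $V(\cdot,i)$ at $\bar x$ from above (upper signs in what
follows) or from below (lower signs), and suppose that the required inequality
fails. Taking $\tau=0$ shows that $V\ge g$. So at $(\bar x,i)$ we have, in the
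first case, $V>g$ and $H^{\bar q}(V,\varphi)>0$ for some $\bar q\in\R$, and in
the second case, $H(V,\varphi)<0$. Set
\[
\Phi(x,i)=\varphi(x)\pm(x-\bar x)^4,\qquad
\Phi(x,j)=V(\bar x,j)\pm\eta\quad(j\ne i).
\]
For small $\eta>0$, we still have $H^{\bar q}\Phi(\bar x,i)>0$ (resp.,
$H\Phi(\bar x,i)<0$). By continuity, there are a compact interval $I$ centered at
$\bar x$ and $\delta>0$ such that, on $O=\operatorname{int}I\times\{i\}$,
\[
H^{\bar q}\Phi\ge\delta\ \text{ and }\ \Phi\ge g+\delta
\qquad(\text{resp., }H\Phi\le-\delta),
\]
while $\pm(\Phi-V)$ is at least $0$ on $O$ and at least $\delta$ on
$(I\times\M)\setminus O$. Start $Y$ from $(\bar x,i)$ and let
$\nu=1\wedge\inf\{t:Y_t\notin O\}$. Then
\begin{equation}\label{gap}
\pm(\Phi-V)(Y_\nu)\ge\delta1_{\{\nu<1\}}.
\end{equation}

\emph{Viscosity supersolution property.} By \eqref{ito} and \eqref{gap}, for
every $q\in\U$,
\[
\E^q\big[R_\nu+e^{-r\nu}V(Y_\nu)\big]
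\ge V(\bar x,i)+\delta e^{-r}\E^q\big[\nu+1_{\{\nu<1\}}\big]
\ge V(\bar x,i)+\delta e^{-r}.
\]
This contradicts \eqref{dpp1}.

\emph{Viscosity subsolution property.} Let $\tau\in\St(\bar x)$ and
$\zeta=\tau\wedge\nu$. By \eqref{gap} and $\Phi\ge g+\delta$, the last two terms
in \eqref{dpp2} add up to at most
$e^{-r\zeta}(\Phi(Y_\zeta)-\delta1_{\{\zeta<1\}})$. So \eqref{dpp2} and
\eqref{ito} give
\[
\Jt(\bar x,i;\tau)
\le V(\bar x,i)-\delta e^{-r}\E^{\bar q}\big[\zeta+1_{\{\zeta<1\}}\big]
\le V(\bar x,i)-\delta e^{-r}.
\]
As $\tau$ is arbitrary, this contradicts \eqref{value}.
\end{proof}

We now turn to the entropy penalty, for which
\begin{equation}\label{entropy}
H(v,\varphi)=rv-Qv-f-\mathcal A\varphi,\qquad
\mathcal A\varphi=\tfrac12\sigma^2\varphi''+b\varphi'
-\tfrac\theta2\sigma^2(\varphi')^2.
\end{equation}
Fix $i$ and an open interval $I$ on which $\sigma(\cdot,i)\neq0$. Let
$s\in C^2(I)$ be a scale function, so that $s'=\exp(-\int2b/\sigma^2)$. For a
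function $\varphi$ on $I$, define $\widehat\varphi$ on $s(I)$ by
$\widehat\varphi(s(x))=-e^{-\theta\varphi(x)}$. This is an order-preserving
bijection onto the negative functions, and it preserves differentiability and the
classes $C^1$ and $C^2$ in both directions. Differentiating twice gives
\begin{equation}\label{cole}
\widehat\varphi\,''\circ s=a\,e^{-\theta\varphi}\mathcal A\varphi,\qquad
a=2\theta/(\sigma s')^2>0.
\end{equation}
We write $\widehat v$ and $\widehat g$ for the transforms of $v(\cdot,i)$ and
$g(\cdot,i)$.

\begin{lemma}\label{lem:concave}
Suppose that (A1) and (A2) hold, $\Theta$ is the entropy penalty, and $i,I,s$ are
as above. Let $v$ be a viscosity solution of \eqref{HJB}. Then there is
$K\in C^2(s(I))$ such that $W=\widehat v-K$ is concave, and is affine on every
open interval where $\widehat v>\widehat g$. In particular, $v(\cdot,i)$ is $C^2$
on $\{x\in I:v(x,i)>g(x,i)\}$.
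\end{lemma}

\begin{proof}
Integrating a continuous function twice, choose $K$ with
$K''\circ s=a\,e^{-\theta v}(rv-Qv-f)$ in regime $i$. Let a $C^2$ function $\chi$
touch $W$ at $s(x)$. Near that point $\chi+K=\widehat\varphi$, where $\varphi$ is
$C^2$ and touches $v(\cdot,i)$ at $x$ from the same side. By \eqref{entropy} and
\eqref{cole},
\[
\chi''(s(x))=-a(x)e^{-\theta v(x,i)}H(v,\varphi)(x,i).
\]
Hence $\chi''\le0$ at any contact from below, and $\chi''\ge0$ at any contact
from above where $\widehat v>\widehat g$.

Suppose that $W$ falls below its chord $\ell$ somewhere on $[t_1,t_2]$. For small
$\varepsilon>0$, the function $W(t)-\ell(t)-\varepsilon(t-t_1)(t-t_2)$ then has
an interior minimum. This gives a contact from below with
$\chi''=2\varepsilon$, which is impossible. So $W$ is concave. The same argument
applied to $-W$ shows that $W$ is convex on intervals where
$\widehat v>\widehat g$.
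\end{proof}

\begin{theorem}\label{thm:unique}
Suppose that (A1)-(A3) and (B2) hold and $\Theta$ is the entropy penalty. Then
$V$ is the only viscosity solution of \eqref{HJB} with at most linear growth.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:visc}, $V$ is a Lipschitz solution. So it suffices to prove
$u\le v$ for any two solutions of linear growth, either one of which is
Lipschitz. By (A2) and (B2), the function $w=-\psi-C_0$ satisfies, for large
$C_0$,
\[
w\le g,\qquad Hw\le-c\psi-rC_0+C-f\le0.
\]
For $\mu\in(0,1)$, put $u_\mu=\mu u+(1-\mu)w$ and $z=u_\mu-v$. We show that
$z\le0$; letting $\mu\uparrow1$ then gives $u\le v$.

Suppose not. Since $z\to-\infty$ as $|x|\to\infty$, it has a positive maximum on
$\R\times\M$ at some $(\bar x,i)$. There $Qz\le0$, and so
\begin{equation}\label{max}
(rz-Qz)(\bar x,i)>0.
\end{equation}
At this point $u_\mu>v\ge g\ge w$, which forces $u>g$. Let $\varphi$ touch
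$u_\mu(\cdot,i)$ from above at a point $x$ near $\bar x$. Then
$\varphi_1=(\varphi-(1-\mu)w)/\mu$ touches $u(\cdot,i)$ from above, and by
convexity
\begin{equation}\label{sub}
H(u_\mu,\varphi)(x,i)\le\mu H(u,\varphi_1)(x,i)+(1-\mu)Hw(x,i)\le0.
\end{equation}
From here on we omit the argument $i$.

\emph{Case 1: $\sigma(\bar x)\ne0$.} By Lemma \ref{lem:concave}, $u_\mu$ is $C^2$
near $\bar x$. So $u_\mu-z(\bar x)$ touches $v$ from below there, and \eqref{sub}
applies with $\varphi=u_\mu$. At $\bar x$,
\[
0\le H(v,u_\mu)=Hu_\mu-(rz-Qz)\le-(rz-Qz),
\]
contrary to \eqref{max}.

\emph{Case 2: $\sigma(\bar x)=0$.} Let $(x_n,y_n)$ maximize
\[
u_\mu(x)-v(y)-n^2(x-y)^2-n(x-\bar x)^2
\]
over $[\bar x-1,\bar x+1]^2$. One of $u_\mu,v$ is Lipschitz on this interval,
say with constant $L$, so $u_\mu(x)-v(y)\le z(\bar x)+L|x-y|$. Comparison with
the point $(\bar x,\bar x)$ gives
\[
n^2(x_n-y_n)^2+n(x_n-\bar x)^2\le L|x_n-y_n|.
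\]
Thus $|x_n-y_n|\le Ln^{-2}$ and $|x_n-\bar x|\le Ln^{-3/2}$. Along a
subsequence, $p_n=2n^2(x_n-y_n)$ converges to some $p$.

For large $n$, a parabola touches $u_\mu$ from above at $x_n$ with slope
$p_n+2n(x_n-\bar x)\to p$, and another touches $v$ from below at $y_n$ with slope
$p_n$. Their second derivatives are $O(n^2)$, whereas $\sigma^2(x_n)$ and
$\sigma^2(y_n)$ are $O(n^{-3})$ by (A1). Hence all terms containing $\sigma$
vanish in the limit. By \eqref{sub} and the supersolution property of $v$,
\[
ru_\mu-Qu_\mu-f-bp\ \le\ 0\ \le\ rv-Qv-f-bp\qquad\text{at }\bar x,
\]
again contrary to \eqref{max}.
\end{proof}

\section{Smooth-fit principle}

Let $\mathcal D_i=\{x:V(x,i)>g(x,i)\}$ be the continuation region. The next
theorem gives the regularity stated in \cite[Lemma 4.1 and Theorem 4.2]{LWXZ}
for the function \eqref{value}. It uses neither uniqueness nor $g\in C^2$, and
assumes nothing about the shape of $\mathcal D_i$.

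\begin{theorem}
Suppose that (A1)-(A3) hold and $\Theta$ is the entropy penalty. Let $I$ be an
open interval on which $\sigma(\cdot,i)\ne0$ and $g(\cdot,i)$ is differentiable.
Then $V(\cdot,i)\in C^1(I)\cap C^2(I\cap\mathcal D_i)$, with $HV=0$ on
$I\cap\mathcal D_i$ and $V'=g'$ on $I\setminus\mathcal D_i$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:visc} and Lemma \ref{lem:concave} give the assertions on
$I\cap\mathcal D_i$. At a point of $s(I\setminus\mathcal D_i)$, the concave
function $W$ meets its differentiable minorant $\widehat g-K$. Its one-sided
derivatives there satisfy $W'_-\le(\widehat g-K)'\le W'_+\le W'_-$, so all three
agree. Thus $W$ is differentiable everywhere, and a differentiable concave
function is $C^1$.
\end{proof}

\section{Unrestricted stopping times}\label{sec:all}

We now allow every stopping time $\tau\le\infty$, with no terminal reward on
$\{\tau=\infty\}$. The proof below uses only controls that vanish after a fixed
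time and give an absolutely integrable payoff. The conclusion therefore does not
depend on how $J$ is interpreted for other controls.

\begin{theorem}
Suppose that (A1), (A2), (B1), and (B2) hold. Then the supremum in \eqref{value}
is unchanged if it is taken over all stopping times.
\end{theorem}

\begin{proof}
Put $A_\tau=e^{-r\tau}\psi(X_\tau)1_{\{\tau<\infty\}}
+c\int_0^\tau e^{-rt}\psi(X_t)dt$. By It\^o's formula and (B2),
\begin{equation}\label{lyap}
\E^qA_\tau\le\psi(x)+C+\E^q\int_0^\tau e^{-rt}\Theta(q_t)dt,
\qquad\tau\in\St(x).
\end{equation}
For $q=0$, Fatou's lemma gives $\E A_\tau\le C\psi(x)$ for all $x$ and all
stopping times $\tau$. Also, for each $\varepsilon>0$ there is $C_\varepsilon$
with
\begin{equation}\label{small}
|f|+|g|+|\Theta(0)|\le\varepsilon\psi+C_\varepsilon.
\end{equation}

Fix $(x,i)$ and any stopping time $\tau$. We may assume $V(x,i)<\infty$. For
$n>|x|$, write $\rho_n=\rho_n^x$ and $\tau_n=\tau\wedge\rho_n$. Choose $q^n$,
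vanishing after $\tau_n$, with $J(x,i;\tau_n,q^n)\le V(x,i)+1/n$. By \eqref{lyap}
and \eqref{small} with $\varepsilon=c/2$, we have
$J(x,i;\tau_n,q^n)\ge\frac12\E^{q^n}A_{\tau_n}-C$. So $\E^{q^n}A_{\tau_n}$ is
bounded in $n$. Conditioning at $\rho_n$ and using the bound for $q=0$, we get
\begin{align*}
|J(x,i;\tau,q^n)-J(x,i;\tau_n,q^n)|
&\le C\,\E^{q^n}\big[e^{-r\rho_n}(\varepsilon\psi(X_{\rho_n})+C_\varepsilon)
1_{\{\tau>\rho_n\}}\big]\\
&\le C\varepsilon+CC_\varepsilon\Big(e^{-rn}+\frac1{\psi(n)\wedge\psi(-n)}\Big),
\end{align*}
because either $\rho_n=n$ or $|X_{\rho_n}|=n$. Here $C$ depends on neither $n$
nor $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives
$\inf_qJ(x,i;\tau,q)\le V(x,i)$.
\end{proof}

\section{Examples}\label{sec:ex}

In each example, $m=1$, $r>0$ is arbitrary, and (A1)-(A3) hold for both classes
of stopping times. The first two use the entropy penalty and show that
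\cite[Theorem 3.6]{LWXZ} needs a condition such as (B2). The third shows that
\cite[Theorem 3.5]{LWXZ} needs a condition such as (B1).

\begin{example}\label{ex1}
Let $b(x)=rx$ and $\sigma=f=g=0$, so that $V=0$. For every $k\ge0$, the function
$v=k|x|$ is a viscosity solution. Indeed, $rv-rxv'=0$ for $x\neq0$, and at $x=0$
both entries of the minimum vanish for every test function. This is the case
$\beta=r$ of Remark \ref{rem}.
\end{example}

\begin{example}\label{ex2}
Write $\langle x\rangle=\sqrt{1+x^2}$. Let $b=f=0$, $g=-\langle x\rangle$, and
$\sigma=\sqrt{k\langle x\rangle}$. For large $k$,
\[
Hg=\langle x\rangle\Big[-r+\frac k2\Big(\frac{\theta x^2}{\langle x\rangle^2}
+\frac1{\langle x\rangle^3}\Big)\Big]\ge0\quad\text{on }\R.
\]
So $g$ and $0$ are two smooth Lipschitz solutions of \eqref{HJB}. This is the
case $\gamma=1$ of Remark \ref{rem}. Applying \eqref{ito} with $\Phi=g$ and
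$q_t=-\theta(\sigma g')(X_t)1_{\{t\le\tau\}}$ gives $V=g$. If all stopping times
are allowed, the value is $0$ instead: $\tau=\infty$ secures at least $0$, and
$q=0$ concedes at most $0$.
\end{example}

\begin{example}\label{ex3}
Let $\Theta=b=f=0$, $\sigma=1$, and $g(x)=|x|$. Put
$\Phi(x)=(x^4+\varepsilon^4)^{1/4}\ge|x|$ and use the Ornstein-Uhlenbeck control
$q_t=-nX_t$. For large $n$,
\[
-nx\Phi'+\tfrac12\Phi''\le\frac{\frac32x^2-nx^4}{\Phi^3}
\le\frac9{16n\varepsilon^3}\le r\Phi.
\]
So $e^{-rt}\Phi(X_t)$ is a nonnegative $\PP^q$-supermartingale, and $V\le\Phi$.
Letting $\varepsilon\to0$ gives $V=|x|$. The function $\varphi=x^2$ touches $V$
from below at $0$, but $H(V,\varphi)(0)=-1$. Thus $V$ is not a viscosity
supersolution.
\end{example}

\end{document}
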